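\documentclass[amsmath,amssymb,twocolumn,pra,notitlepage,floatfix]{revtex4-2}
\usepackage{amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}

\title{Black-box time reversal cannot replace a replica in estimating moments of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The swap test estimates the moment $\tr(\rho^m)$ of an $n$-qubit state efficiently, but needs room for a replica. Known proofs that this room is necessary assume that the processor only receives copies of $\rho$. We show that it remains necessary when the processor can run a black-box circuit for a purification of $\rho$ forward, backward and under quantum control. With $k$ qubits beyond those on which the circuit acts, every adaptive protocol needs $\Omega((2^{n-k}/n)^{1/3})$ queries to estimate a moment of order $m\ge2$ to error $1/3$. For fixed order and accuracy, we give protocols that match this bound up to a factor $O(n^{1/3})$ in two settings: for all $2\le k\le n$ if the circuit returns $(n-k)/3$ work qubits to zero, and for constant $k\ge2$ with no such assumption. For $\tr(O\rho^m)$, where $O$ has eigenvalues $0,\pm1$ and rank $r$, we find that a processor with $k\ge2$ needs only polynomially many queries if and only if $k\ge\log_2r-\mc{O}(\log n)$.
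\end{abstract}

\maketitle

Entanglement entropies, overlaps and purified expectation values are obtained from polynomials in a density matrix. The standard way to measure such a polynomial is to interfere replicas of the state \cite{Ekert}, which costs qubits. Randomized measurements \cite{HKP} avoid replicas, but take exponentially many shots. Zhou and Liu \cite{ZL} combined the two methods into hybrid shadows of $\rho^t$. They closed by asking for the ultimate form of the replica advantage when quantum memory is limited.

Much is now known for a processor that is handed copies of $\rho$. Purity is exponentially hard without quantum memory \cite{CCHL}, and stays hard with a partial memory \cite{CGY}. The $m$-th moment is hard for joint measurements on $m-1$ copies \cite{YLD}, and its single-copy complexity has been determined \cite{Liu}. Hierarchies in the width of the processor have also been established \cite{Hierarchy}.

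A quantum processor, however, usually prepares the state itself, and can run the preparation backward. This is a real resource. An echo measures the overlap of two pure states on one register, and time reversal gives exponential advantages in other learning tasks \cite{CSM}. Echoes have accordingly been proposed as substitutes for replicas, both for R\'enyi entropies \cite{ZLS} and for error mitigation \cite{HuoLi}. The lower bounds above do not apply to such protocols. Neither do theorems that lift sample bounds to query bounds \cite{WZ,TWZ}, since their simulations store many copies, and moments are then easy. The replica advantage could therefore have been an artifact of the copy model.

Here we prove that it is not, and find how many qubits the replica must have. We consider the functions studied in Ref.~\cite{ZL},
\begin{equation}\label{eq:F}
F=\tr(O_1\rho_1O_2\rho_2\cdots O_m\rho_m),\qquad \|O_i\|\le1,
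\end{equation}
and in particular $P_m=\tr(\rho^m)$ and $o_m=\tr(O\rho^m)$. Our lower bound holds for all adaptive protocols that use the preparation circuit as a black box. It is nearly attained when the circuit has enough work qubits, and, for $P_m$, on a processor with two extra qubits. All proofs are in the Appendix.

\emph{Swap test and echo}.---Let $\rho$ be a state of an $n$-qubit register $A$. A \emph{preparation circuit} is a unitary $U$ acting on $A$, on a register $B$ of at least $n$ qubits, and on $w\ge0$ work qubits, such that
\begin{equation}
U\ket{0}=\ket{\psi}_{AB}\ket{0^w},\qquad \tr_B\ket{\psi}\bra{\psi}=\rho .
\end{equation}
The processor consists of these qubits and $k$ \emph{spare qubits}. A \emph{query} applies $U$ or $U^\dag$, possibly controlled by spare qubits. Between queries, a protocol may apply any quantum instrument with finitely many outcomes to the whole processor. The instrument may depend on all earlier outcomes. Classical memory, randomness and coherence time are unlimited, and only queries are counted. An estimate must have the stated additive error with probability at least $2/3$ for every $U$.

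With $k=n+\mc{O}(1)$, the swap test with qubit reset \cite{Ekert,YS} estimates $o_m$ to error $\epsilon$ in $\mc{O}(m/\epsilon^2)$ queries. With $k=0$, one can apply $U$, randomize $B$, and apply $U^\dag$. This is the idea of the echo protocol of Ref.~\cite{ZLS}. The probability of returning to $\ket0$ is $P_2/\dim B$, an exponentially small signal. The question is whether some better echo avoids this loss.

\emph{Width--query trade-off for nonlinear functions}.---We state the answer for observables with eigenvalues $0,\pm1$. These include the identity, Pauli strings and projectors.

\begin{theorem}\label{th:main}
Let $m\ge2$, and let the observable $O$ have eigenvalues in $\{0,\pm1\}$ and rank $r\ge8$.

(i) For all $k$ and $w$, estimating $o_m$ to error $1/3$ takes
\begin{equation}\label{eq:lower}
\Omega\left[\left(\frac{r}{2^k\log r}\right)^{1/3}\right]
\end{equation}
queries. The implied constant is absolute.

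(ii) Fix $m$ and the error $\epsilon$, and let $k\ge2$. If $2^w\ge(r/2^k)^{1/3}$, then $\mc{O}(1+(r/2^k)^{1/3})$ queries suffice. For every $w$, $\mc{O}(1+(r/2^k)^{1/2})$ queries suffice. Both upper bounds hold for every $F$ in Eq.~\eqref{eq:F}, with $r=\min_i\operatorname{rank}O_i$, given circuits for the $\rho_i$ on the same registers.
\end{theorem}

Thus, for $k\ge2$ and any $w$, $\mathrm{poly}(n)$ queries suffice exactly when $k\ge\log_2r-\mc{O}(\log n)$. For a moment or a Pauli observable, this is a full replica up to $\mc{O}(\log n)$ qubits.

Part (i) follows from a more general statement. Let $\mc{H}$ be a subspace of dimension $D\ge2$, orthogonal to $\ket0$, of the space on which $U$ acts. A unit vector $\psi\in\mc{H}$ is prepared by the reflection
\begin{equation}\label{eq:oracle}
U_\psi=\id-(\ket0-\ket\psi)(\bra0-\bra\psi).
\end{equation}
We call a random $\psi$ \emph{isotropic} if $\E\ket\psi\bra\psi=\id_{\mc{H}}/D$. We call it \emph{$\gamma$-concentrated} if $\Pr(|f-\E f|>t)\le2e^{-\gamma t^2}$ for all $t>0$ and all real $1$-Lipschitz functions $f$ on $\mc{H}$.

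\begin{theorem}\label{th:univ}
Let a protocol with $k$ spare qubits and $T$ queries accept $U_\psi$ with probability $a(\psi)$. There is a number $a_*$, depending only on the protocol and $\mc{H}$, such that
\begin{equation}\label{eq:univ}
\E|a(\psi)-a_*|\le C\sqrt{\frac{T^3\,2^k\log D}{\gamma}}
\end{equation}
for every isotropic, $\gamma$-concentrated $\psi$ with $\gamma\le\sqrt D$. Here $C$ is an absolute constant.
\end{theorem}

Random local rotations of any state in $\mathbb{C}^d\otimes\mathbb{C}^d$, $d\ge4$, satisfy the hypotheses with $\gamma=\Omega(d)$. So when $T^32^k\log d\ll d$, \emph{all entanglement spectra look alike}. The processor cannot even tell a product state from a maximally entangled one.

The proof rests on a bottleneck. Each preparation or unpreparation of $\psi$ passes through $\ket0$, where only the spare qubits hold information. We compare $U_\psi$ with an ideal query that hands out half of a maximally entangled pair and pushes the other half on a stack. This ideal query is inspired by recording oracles \cite{Zhandry,AMR,MH} and by the full Fock space of free probability \cite{Voiculescu}. Unlike those oracles, it is easily told from the real one by a wide processor. The work lies in showing that a narrow processor sees only the top of the stack, whatever it has learned from its measurements.

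Part (ii) is achieved by Algorithm~\ref{algo}. As in Ref.~\cite{ZL}, the signal is carried by the coherence of one control qubit, whose two values we call branches. The branches take turns preparing $\psi$ on the same register, and each pair of turns multiplies their coherence by $\rho$.

\begin{algorithm}[H]
\caption{One run of the relay estimator of $o_m$}\label{algo}
\begin{algorithmic}[1]
\Require A random splitting of the range of $O$ into $L$ equal blocks $\Pi_y$, a store $S$ for one block, and an odd integer $\ell$.
\State Set the control to $\ket+$, prepare $\psi$, and reset $B$. Apply $O$ in branch $0$.
\State Measure the block label $y$ in branch $0$, while branch $1$ supplies a uniform label. In branch $0$, move the block to $S$.
\For{$i=1$ \textbf{to} $m-2$}
\State Prepare $\psi$ in branch $0$, then reset $A$.
\State Prepare $\psi$ in branch $1$, then reset $B$.
\EndFor
\State Prepare $\psi$ in branch $0$, then reset $A$.
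\State In branch $0$, move $S$ back to block $y$. Undo $(\ell-1)/2$ Grover iterations for $\Pi_y$, and apply $U^\dag$.
\State Measure $X$ on the control and multiply by $\sqrt L/\ell$.
\end{algorithmic}
\end{algorithm}

If $S$ consists of spare qubits, the Grover step costs about $\sqrt{r/2^k}$ queries. One can do better by also storing data in the work qubits of $U$. This enlarges $S$ by a factor $J$, and makes a preparation cost $2J$ queries. The store is empty during the Grover step, so the two costs add rather than multiply. Balancing $J$ against $\sqrt{r/(J2^k)}$ gives the cube root.

\emph{Application for the moment estimation}.---The same relay produces hybrid shadows on a single register.

\begin{prop}\label{prop:shadow}
For every $t\ge1$, one spare qubit and $2t-1$ queries give an unbiased estimator $\widehat{\rho^t}$ of $\rho^t$ with
\begin{equation}
\E\big|\tr(O\widehat{\rho^t})\big|^2\le8\tr(O^\dag O)\quad\text{for all }O.
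\end{equation}
\end{prop}

Up to the constant, this is the guarantee that Ref.~\cite{ZL} obtains from $t$ replicas and Clifford measurements. We can patch such snapshots with one coherently accessed copy of $\rho$, in the manner of the collision algorithm of Brassard, H\o yer and Tapp \cite{BHT}.

\begin{prop}\label{prop:moment}
For fixed $m\ge2$ and $\epsilon$, and for any $w$, two spare qubits and $\mc{O}(2^{n/3})$ queries suffice to estimate $P_m$ to error $\epsilon$.
\end{prop}

By Theorem~\ref{th:main}, this is optimal up to a factor $\mc{O}(n^{1/3})$ for $\epsilon\le1/3$. Table~\ref{table} compares the two access models. Circuit access lowers the exponent and removes its dependence on $m$, but the cost stays exponential.

\begin{table}[htb]
\begin{tabular}{|c|c|c|}
\hline
Access & Narrow processor & $k$ spare qubits\\
\hline
Copies, $m=2$ & $2^{n/2}$ \cite{CCHL} & $\min\{2^{n/2},2^{n-k}\}$ \cite{CGY}\\
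\hline
Copies, $m\ge3$ & $2^{nh/(h+1)}$ \cite{Liu} & \\
\hline
Circuit, $m\ge2$ & $2^{n/3}$ & $2^{(n-k)/3}$\\
\hline
\end{tabular}
\caption{Optimal cost of $P_m$ at fixed $m$ and small constant error, with $h=\lceil\log_2m\rceil$. Narrow means $k=0$ for copies and $k=2$ for circuits. The upper right entry refers to purity testing by two-copy protocols. The last row holds up to a factor $\mc{O}(n^{1/3})$, and its right entry assumes $2\le k\le n$ and $w\ge(n-k)/3$.}\label{table}
\end{table}

\emph{Application in quantum error mitigation}.---Virtual distillation \cite{Huggins,Koczor} uses $o_m/P_m$ to approximate an expectation value in the dominant eigenvector of $\rho$. Ref.~\cite{ZL} estimates $o_m$ with a variance independent of $n$, both for fidelities and for local observables. By Proposition~\ref{prop:shadow}, the first guarantee survives without a replica if the purification can be prepared under control. By Theorem~\ref{th:main}, the second does not. Taking the ratio does not help, even with a constant spectral gap.

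\begin{prop}\label{prop:miti}
Let $n\ge6$ and $m\ge2$, and let $O$ be the Pauli $Z$ on one qubit. Suppose that the largest eigenvalue of $\rho$ is promised to be at least $1/3$ and at least twice the next one. Estimating $o_m/P_m$ to error $1/2$ still takes $\Omega((2^{n-k}/n)^{1/3})$ queries.
\end{prop}

There is no conflict with dual-state purification \cite{HuoLi}. That method uses a noisy inverse circuit as an approximation to the adjoint of the noisy channel. A general black-box purification does not provide this structure.

\emph{Concluding remarks}.---The exponential advantage of a replica survives coherent and reversible black-box access to the state, and the size of the replica is set by the rank of the observable. One regime is left open. Without work qubits, and with $k$ growing linearly in $n$, we only place the exponent of $2^{n-k}$ between $1/3$ and $1/2$. We have also not optimized the dependence on $\epsilon$, or the number of gates between queries. It would be interesting to know which structural promises on $U$ allow an echo to replace a replica.

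\onecolumngrid
\appendix
\bigskip

Appendix~\ref{ap:univ} proves Theorem~\ref{th:univ}. Appendix~\ref{ap:lower} derives Theorem~\ref{th:main}(i) and Proposition~\ref{prop:miti} from it. Appendix~\ref{ap:upper} analyses the protocols.

\section{Proof of Theorem \ref{th:univ}}\label{ap:univ}

Let $T\ge1$, and put
\[
K=2^k,\qquad q=C_0TK\ln D,\qquad \eta=\sqrt{q/\gamma},
\]
where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. We prove the bound $CT\eta$, so we may assume that $T\eta$ is below a small absolute constant. Then $T^3K\le\gamma\le\sqrt D$, and hence
\begin{equation}\label{eq:range}
D^{-1/4}\le\eta\le1,\qquad T^2\sqrt{K/D}\le\eta .
\end{equation}

By convexity we may fix the classical randomness. We refine the instruments so that each outcome has one Kraus operator. The protocol starts in a unit vector $v_0$ of the processor's Hilbert space $\mc{W}$. It applies an instrument and then a query, $T$ times, and ends with a two-outcome measurement. A \emph{node} $x$ of depth $|x|=s$ is a record of the first $s$ instrument outcomes, and the $s$-th query is made at $x$.

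Let $\mc{C}\subseteq\mathbb{C}^K$ be the subspace of spare states on which the control of this query is active. Define maps $\mc{C}\to\mc{W}$ by
\[
ec=\ket0\otimes c,\qquad V_\phi c=\phi\otimes c\quad(\phi\in\mc{H}),\qquad \chi=e-V_\psi .
\]
Since $U_\psi=U_\psi^\dag$, the query is $\id-\chi\chi^\dag$. We suppress the dependence of these maps on $x$. ``Fixed'' will mean independent of $\psi$.

\subsection{The stack process}

Let $\mc{R}=\mathbb{C}^D$. We label its standard basis, and an orthonormal basis of $\mc{H}$, by $i=1,\dots,D$. The stack is $\mc{F}=\bigoplus_{j\ge0}\mc{R}^{\otimes j}$. We call $j$ the level, and write $\Omega$ for the empty stack. Let $\lambda_i$ add the letter $i$ on the left, and let $\beta_i$ add it on the right. Then
\[
\lambda_i^\dag\lambda_{i'}=\delta_{ii'}\id,\qquad [\lambda_i,\beta_{i'}]=0,\qquad [\lambda_i^\dag,\beta_{i'}]=\delta_{ii'}\ket\Omega\bra\Omega .
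\]
Identity tensor factors are omitted. The ideal query is
\[
\hat U=\id-\hat\chi\hat\chi^\dag,\qquad \hat\chi=e-D^{-1/2}\sum_iV_i\otimes\lambda_i .
\]
It is a reflection, because $\hat\chi^\dag\hat\chi=2\id$. Let $X_x$ be the acceptance operator of the ideal process just after the query at $x$. At depth $T$ it is the final effect, which acts trivially on $\mc{F}$. At smaller depths, including the root $\emptyset$,
\[
X_x=\sum_yM_y^\dag\,\hat UX_{xy}\hat U\,M_y ,
\]
where the $M_y$ are the next Kraus operators and $\hat U$ is the query at $xy$. Thus $X_x$ is fixed and $0\le X_x\le\id$. We set $a_*=\bra{v_0\otimes\Omega}X_\emptyset\ket{v_0\otimes\Omega}$.

For an operator $X$, let $X_{jj'}$ be its block from level $j'$ to level $j$, and put
\[
\tilde X=X_{11}-X_{00}\otimes\id_{\mc{R}},\qquad
\kappa(X)=\sup_{\|u\|=1}\Big(\sum_i\|[X,\beta_i]u\|^2\Big)^{1/2}.
\]
The components of $[X,\beta_i](u\otimes\Omega)$ at levels $0$ and $1$ are $X_{01}(u\otimes i)$ and $\tilde X(u\otimes i)$. Bounding the operator norm by the Hilbert--Schmidt norm gives, for any subspace $\mc{U}$,
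\begin{equation}\label{eq:block}
\big\|X_{01}|_{\mc{U}\otimes\mc{R}}\big\|,\ \big\|\tilde X|_{\mc{U}\otimes\mc{R}}\big\|\le\kappa(X)\sqrt{\dim\mc{U}} .
\end{equation}
We have $\kappa(XY)\le\kappa(X)\|Y\|+\|X\|\kappa(Y)$. We also have $\kappa(\sum_yM_y^\dag X_yM_y)\le\max_y\kappa(X_y)$, because the $M_y$ stack into an isometry that commutes with each $\beta_i$. The commutation relations give $\kappa(\hat\chi)=0$ and $\kappa(\hat\chi^\dag)\le D^{-1/2}$, so $\kappa(\hat U)\le\sqrt{2/D}$. It follows that, at each node of positive depth,
\begin{equation}\label{eq:kappa}
\kappa(X),\ \kappa(X^\dag),\ \kappa(Y),\ \kappa(Y^\dag)\le4T/\sqrt D
\qquad\text{for } X\in\{X_x,\hat UX_x\},\quad Y=X\hat\chi .
\end{equation}

\subsection{The real process with one open index}

Define the isometry $\Phi:\mc{C}\to\mc{W}\otimes\mc{R}$ by $\Phi c=D^{-1/2}\sum_iV_ic\otimes i$. For $p=\sum_ip_i\otimes i\in\mc{W}\otimes\mc{R}$, put $p[\psi]=\sqrt D\sum_i\psi_ip_i$. Then $(\Phi c)[\psi]=V_\psi c$.

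We follow a pair $z=(v,p)\in\mc{W}\oplus(\mc{W}\otimes\mc{R})$, starting from $(v_0,0)$. A Kraus operator $M$ maps $z$ to $Mz=(Mv,Mp)$. A query maps $z$ to
\begin{equation}\label{eq:update}
z^+=(v-\chi c,\ p+\Phi c),\qquad c=\chi^\dag v .
\end{equation}
Let $z_x=(v_x,p_x)$ be the pair just before the query at $x$. The vector $v_x$ is the true unnormalized state of the processor. The vector $p_x$ is bookkeeping: it leaves open the index of the most recently prepared $\psi$. Both are polynomials in $\psi,\bar\psi$ of degree at most $2T$. Unitarity and the triangle inequality give, for every unit $\psi\in\mc{H}$,
\begin{equation}\label{eq:crude}
\sum_{|x|=s}\|v_x\|^2=1,\qquad \sum_{|x|=s}\|p_x\|^2\le2T^2 .
\end{equation}

For an ancestor $x'$ of $x$, let $M_{x'\to x}$ be the product of the Kraus operators between them, with the queries left out. Let $x'$ run over $x$ and its ancestors of positive depth. Define $\mc{P}_x$ as the span of the ranges of $M_{x'\to x}\Phi$. Define $\mc{E}_x$ as the span of $M_{\emptyset\to x}v_0$ and the ranges of $M_{x'\to x}e$. These are fixed subspaces of dimension at most $2TK$. Let $Q_x$ project onto $\mc{E}_x^\perp$. By induction from Eq.~\eqref{eq:update}, both $z_x$ and $z_x^+$ satisfy
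\begin{equation}\label{eq:struct}
p\in\mc{P}_x,\qquad Q_xv=(Q_xp)[\psi].
\end{equation}
We measure the size of $z_x$ by
\[
\nu_x^2=\|v_x\|^2+\|Q_xp_x\|^2+\|p_x\|^2/T .
\]
The same expression for $z_x^+$ is at most $9\nu_x^2$. Most errors below have the form
\[
\Delta_Z(z)=V_\psi^\dag Zv-\Phi^\dag Zp\in\mc{C},
\]
where $Z$ is a contraction on $\mc{W}$.

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $\mc{U}\subseteq\mc{W}$ and $\mc{P}\subseteq\mc{W}\otimes\mc{R}$ be fixed subspaces of dimension at most $2TK$. With probability at least $1-e^{-q/2}$, all $u\in\mc{U}$ and $p\in\mc{P}$ satisfy
\[
\|V_\psi^\dag u\|\le C\eta\|u\|,\qquad
\big\|V_\psi^\dag p[\psi]-\Phi^\dag p\big\|\le C\eta\big(\|p\|+\|p[\psi]\|\big).
\]
\end{lemma}

\begin{proof}
For a unit vector $u$, the function $\|V_\psi^\dag u\|$ is $1$-Lipschitz. By isotropy its mean is at most $D^{-1/2}$. So it is at most $2\eta$, except with probability $2e^{-q}$.

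Next fix unit vectors $p\in\mc{P}$ and $b\in\mc{C}$. Define $\Lambda$ on $\mc{H}$ by $\ip{\phi'}{\Lambda\phi}=\ip{\phi'\otimes b}{p[\phi]}$. Then $\tr\Lambda^\dag\Lambda\le D$, $\|\Lambda\psi\|\le\|p[\psi]\|$, and
\[
\ip{b}{V_\psi^\dag p[\psi]-\Phi^\dag p}=\ip{\psi}{\Lambda\psi}-\tr\Lambda/D .
\]
Let $\Pi$ project onto the left singular vectors of $\Lambda$ whose singular values exceed $1/\eta$. Then $\tr\Pi\le\eta^2D$ and $|\tr\Pi\Lambda|\le\eta D$. Except with probability $2e^{-q}$, we have $\|\Pi\psi\|\le2\eta$, and so $|\ip{\psi}{\Pi\Lambda\psi}|\le2\eta\|\Lambda\psi\|$.

The remainder $\Lambda'=(\id-\Pi)\Lambda$ has norm at most $1/\eta$. Both $\|\Lambda'\psi\|$ and $\|\Lambda'^\dag\psi\|$ have mean at most $1$. So the set $G$ of unit vectors on which both are at most $2$ has probability at least $1-4e^{-q}$. On $G$, the function $f(\psi)=\ip{\psi}{\Lambda'\psi}$ is $4$-Lipschitz and bounded by $2$. Extend its real and imaginary parts from $G$ to $\mc{H}$ with the same two bounds. The mean of the extension differs from $\E f=\tr\Lambda'/D$ by at most $4e^{-q}(1/\eta+3)\le\eta$, by Eq.~\eqref{eq:range}. Concentration of the extension now gives $|f-\E f|\le9\eta$, except with probability $8e^{-q}$. Altogether,
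\[
|\ip{\psi}{\Lambda\psi}-\tr\Lambda/D|\le10\eta+2\eta\|p[\psi]\|,
\]
except with probability $10e^{-q}$.

Take $1/2$-nets of the unit spheres of $\mc{U}$ and $\mc{C}$, and a $1/D$-net of the unit sphere of $\mc{P}$. Their sizes can be bounded by $5^{4TK}$, $5^{2K}$ and $(3D)^{4TK}$. For large $C_0$, the union bound leaves a failure probability of at most $e^{-q/2}$. Passing from either of the first two nets to its sphere costs a factor $2$. Moving $p$ by $1/D$ moves both $p[\psi]$ and $\Phi^\dag p$ by at most $D^{-1/2}\le\eta$, which handles the third.
\end{proof}

For $|x|<s\le T$, define
\[
Z_{x,s}=\sum_{x'}M_{x\to x'}^\dag Q_{x'}M_{x\to x'},
\]
where $x'$ runs over the descendants of $x$ of depth $s$. Then $0\le Z_{x,s}\le\id$. If $|x|\ge1$, the definition of $\mc{E}_{x'}$ gives $Z_{x,s}e=0$ for the query at $x$.

Let the list $\mc{Z}_x$ consist of $\id$, all $Z_{x,s}$, and $(X_{00})^\dag$ for $X\in\{X_x,\hat UX_x\}$. Call $x$ \emph{good} for $\psi$ if the conclusions of Lemma~\ref{lem:conc} hold for the following subspaces:
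\begin{itemize}
\item $\mc{U}=Z\mc{E}_x$ and $\mc{P}=ZQ_x\mc{P}_x$, for each $Z\in\mc{Z}_x$;
\item $\mc{U}=(X_{10})^\dag\mc{P}_x$, for each $X\in\{X_x,\hat UX_x\}$.
\end{itemize}
Each node is bad with probability at most $(T+5)e^{-q/2}$. At a good node,
\begin{equation}\label{eq:delta}
\|\Delta_Z(z_x)\|,\ \|\Delta_Z(z_x^+)\|\le C\eta\nu_x\qquad(Z\in\mc{Z}_x).
\end{equation}
To see this, write $Q=Q_x$ and use Eq.~\eqref{eq:struct} to get
\[
\Delta_Z(z)=V_\psi^\dag Z(\id-Q)v+\Big(V_\psi^\dag(ZQp)[\psi]-\Phi^\dag ZQp\Big)-\Phi^\dag Z(\id-Q)p .
\]
Lemma~\ref{lem:conc} bounds the first two terms, since $\|(ZQp)[\psi]\|\le\|v\|$. On $\mc{E}_x\otimes\mc{R}$, the map $\Phi^\dag Z$ has Hilbert--Schmidt norm at most $\sqrt{2TK/D}$. So the last term is at most $CT\sqrt{K/D}\,\nu_x\le C\eta\nu_x$.

The node reached by the protocol is correlated with $\psi$. The next lemma shows that the protocol nevertheless cannot steer toward bad nodes.

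\begin{lemma}\label{lem:bad}
For each $1\le s\le T$, we have $\E\sum_{|x|=s,\ x\text{ bad}}(\|v_x\|^2+\|p_x\|^2)\le\eta^2$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $2T$ on the unit sphere of $\mc{H}$ form a rotation-invariant space of dimension at most $(2D+1)^{2T}$. Its reproducing kernel is constant on the diagonal, where it equals this dimension. Hence $\sup|f|^2$ is at most $(2D+1)^{2T}$ times the uniform average of $|f|^2$, for each $f$ in the space. Apply this to every coordinate of $v_x$ and $p_x$, and use Eq.~\eqref{eq:crude}:
\[
\sum_{|x|=s}\sup_\psi\big(\|v_x\|^2+\|p_x\|^2\big)\le3T^2(2D+1)^{2T}.
\]
Multiplying by $(T+5)e^{-q/2}$ gives at most $1/D\le\eta^2$ for large $C_0$.
\end{proof}

\subsection{The size of the open-index state}

Let $N=\max_s\E\sum_{|x|=s}\nu_x^2$. By Eq.~\eqref{eq:crude}, $1\le N<\infty$.

\begin{lemma}\label{lem:norm}
$N\le8$.
\end{lemma}

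\begin{proof}
Since $\Phi^\dag p+c=e^\dag v-\Delta_{\id}(z)$, a query changes $\|p\|^2$ by
\[
\|\Phi^\dag p+c\|^2-\|\Phi^\dag p\|^2\le2\|v\|^2+2\|\Delta_{\id}(z)\|^2 .
\]
Instruments preserve the sum of $\|p\|^2$ over outcomes. We use Eq.~\eqref{eq:delta} at good nodes. At bad nodes we use $\|\Delta_Z(z)\|\le\|v\|+\|p\|$ and Lemma~\ref{lem:bad}. This gives
\[
\E\sum_{|x|=s}\|p_x\|^2/T\le2+C\eta^2N .
\]

Now fix $s$. For $|x|<s$, put $Z=Z_{x,s}$ and $\delta_x(z)=\ip{v}{Zv}-\ip{p}{Zp}$. As $Ze=0$, Eq.~\eqref{eq:update} gives
\[
\delta_x(z_x^+)-\delta_x(z_x)=\ip{c}{\Delta_Z(z_x^+)}+\ip{\Delta_Z(z_x)}{c}.
\]
These differences telescope along the tree:
\[
\sum_{|x|=s}\big(\|Q_xv_x\|^2-\|Q_xp_x\|^2\big)=\ip{v_0}{Z_{\emptyset,s}v_0}+\sum_{1\le|x|<s}\big[\delta_x(z_x^+)-\delta_x(z_x)\big].
\]
The first term on the right is nonnegative. By Eq.~\eqref{eq:delta} and Lemma~\ref{lem:bad}, the remaining sum has expected modulus at most $CT\eta N$. Hence $\E\sum_{|x|=s}\|Q_xp_x\|^2\le1+CT\eta N$.

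Adding the three parts of $\nu_x^2$ gives $N\le4+CT\eta N$. As $T\eta$ is small, $N\le8$.
\end{proof}

\subsection{Replacing the queries one at a time}

We join the real past to the ideal future through the form
\[
h_X(z',z)=\ip{v'}{X_{00}v}+\ip{v'}{X_{01}p}+\ip{p'}{X_{10}v}+\ip{p'}{\tilde Xp}.
\]
It is linear in $X$, and $h_{X^\dag}(z,z')=\overline{h_X(z',z)}$. For $M$ acting on $\mc{W}$, it satisfies $h_{M^\dag XM}(z,z)=h_X(Mz,Mz)$. If $X$ acts trivially on $\mc{F}$, then $h_X(z,z)=\ip{v}{Xv}$. At the root, $h_{X_\emptyset}$ takes the value $a_*$ on $(v_0,0)$. Telescoping therefore gives the exact identity
\begin{equation}\label{eq:tele}
a(\psi)-a_*=\sum_{1\le|x|\le T}\varepsilon_x,\qquad
\varepsilon_x=h_{X_x}(z_x^+,z_x^+)-h_{\hat UX_x\hat U}(z_x,z_x).
\end{equation}

\begin{lemma}\label{lem:step}
At a good node, $|\varepsilon_x|\le C\eta\nu_x^2$.
\end{lemma}

\begin{proof}
Let $z=z_x$, $z'\in\{z,z^+\}$, $X\in\{X_x,\hat UX_x\}$ and $Y=X\hat\chi$. Put $g=(Y_{00})^\dag v'+(Y_{10})^\dag p'$.

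The operator $\hat\chi^\dag$ maps $v$ at level $0$ to $e^\dag v$. It maps $p$ at level $1$ to $e^\dag p$ at level $1$, plus $-\Phi^\dag p$ at level $0$. Also $e^\dag v-\Phi^\dag p=c+\Delta_{\id}(z)$. Hence
\[
h_{Y\hat\chi^\dag}(z',z)=\ip{g}{c+\Delta_{\id}(z)}+\ip{v'}{Y_{01}e^\dag p}+\ip{p'}{\tilde Ye^\dag p}.
\]
On the other hand, $z-z^+=(ec-V_\psi c,-\Phi c)$, and
\[
Y_{00}=X_{00}e-X_{01}\Phi,\qquad Y_{10}=X_{10}e-\tilde X\Phi-X_{00}\Phi .
\]
Substituting these gives
\[
h_X(z',z-z^+)=\ip{g}{c}-\ip{\Delta_{(X_{00})^\dag}(z')}{c}-\ip{V_\psi^\dag(X_{10})^\dag p'}{c}.
\]
Since $X\hat U=X-Y\hat\chi^\dag$, subtraction yields
\begin{equation}\label{eq:five}
\begin{aligned}
h_X(z',z^+)-h_{X\hat U}(z',z)={}&\ip{g}{\Delta_{\id}(z)}+\ip{\Delta_{(X_{00})^\dag}(z')}{c}+\ip{V_\psi^\dag(X_{10})^\dag p'}{c}\\
&+\ip{v'}{Y_{01}e^\dag p}+\ip{p'}{\tilde Ye^\dag p}.
\end{aligned}
\end{equation}

To bound these terms, note that $(X_{10})^\dag=(X^\dag)_{01}$, and split $p'=Q_xp'+(\id-Q_x)p'$. Equations~\eqref{eq:range}--\eqref{eq:kappa} give
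\[
\|(X_{10})^\dag p'\|\le\|Q_xp'\|+\frac{4T}{\sqrt D}\sqrt{2TK}\,\|p'\|\le C\nu_x\big(1+T^2\sqrt{K/D}\big)\le C\nu_x .
\]
The same argument applies to $Y$, so $\|g\|\le C\nu_x$. Also $\|c\|\le\sqrt2\,\nu_x$. By Eq.~\eqref{eq:delta} and the definition of a good node, each of the first three terms in Eq.~\eqref{eq:five} is at most $C\eta\nu_x^2$.

In the last two terms, $Y_{01}$ and $\tilde Y$ act on $\mc{C}\otimes\mc{R}$. Their norms are at most $4T\sqrt{K/D}$, by Eqs.~\eqref{eq:block} and \eqref{eq:kappa}. Since $\|p\|,\|p'\|\le3\sqrt T\nu_x$, these terms are at most $CT^2\sqrt{K/D}\,\nu_x^2\le C\eta\nu_x^2$.

We now use Eq.~\eqref{eq:five} twice, first with $(X,z')=(X_x,z^+)$ and then with $(X,z')=(\hat UX_x,z)$. Up to errors $C\eta\nu_x^2$,
\[
h_{X_x}(z^+,z^+)\approx h_{X_x\hat U}(z^+,z)=\overline{h_{\hat UX_x}(z,z^+)}\approx\overline{h_{\hat UX_x\hat U}(z,z)} .
\]
The last quantity is real, which proves the lemma.
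\end{proof}

At every node, $|\varepsilon_x|\le C(\|v_x\|^2+\|p_x\|^2)$, because all blocks in Eq.~\eqref{eq:tele} have norm at most $2$. Lemmas~\ref{lem:bad}--\ref{lem:step} now give
\[
\E|a(\psi)-a_*|\le CT(\eta N+\eta^2)\le CT\eta .
\]
This proves Theorem~\ref{th:univ}.\qed

\section{Lower bounds for nonlinear functions}\label{ap:lower}

We use the following concentration inequality \cite[Theorem 5.17]{Meckes}. Let $g_1,g_2$ be independent Haar-random elements of $SO(d)$. Let $f$ be a real function that is $L$-Lipschitz for the $\ell_2$-sum of the two Hilbert--Schmidt metrics. Then
\[
\Pr\big(f(g_1,g_2)\ge\E f+t\big)\le e^{-(d-2)t^2/(24L^2)} .
\]

Let $d\ge4$. Choose $d$-dimensional subspaces $\mc{H}_A$ of $A$ and $\mc{H}_B$ of $B$, with $\mc{H}_B\perp\ket0$, and fix orthonormal bases of both. Put $\mc{H}=\mc{H}_A\otimes\mc{H}_B\otimes\ket{0^w}$, so that $D=d^2$. For a unit vector $\psi_0\in\mc{H}$, let $\psi=(g_1\otimes g_2)\psi_0$.

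This vector is isotropic, because $SO(d)$ acts irreducibly on $\mathbb{C}^d$. It is a $\sqrt2$-Lipschitz function of $(g_1,g_2)$, so it is $\gamma$-concentrated with $\gamma=(d-2)/48$. By Theorem~\ref{th:univ}, the mean acceptance probabilities for any two choices of $\psi_0$ differ by at most
\begin{equation}\label{eq:spectra}
C\sqrt{T^32^k(\log d)/d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $d=\lceil r/2\rceil$, so that $4\le d<\dim B$. After changing the sign of $O$ if needed, we can choose $\mc{H}_A$ inside its $+1$ eigenspace. If $\psi_0$ is a product vector, then $o_m=1$. If it is maximally entangled, then $o_m=d^{1-m}\le1/4$. Accept when the estimate exceeds $5/8$. The two acceptance probabilities then differ by at least $1/3$, and Eq.~\eqref{eq:spectra} gives Eq.~\eqref{eq:lower}.
\end{proof}

For $P_m$, the bases and $\psi_0$ can be taken real. Then $U_\psi=U_\psi^T=U_\psi^*$, so the bound also holds if transposed and conjugated queries are allowed.

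\begin{proof}[Proof of Proposition~\ref{prop:miti}]
Set aside one qubit of $A$ and one of $B$. On the other qubits, take the two ensembles above with $d=2^{n-2}\ge16$, and let $\sigma$ be the reduced state of $\psi$. Let $U$ prepare $\sqrt{2/3}\ket{00}+\sqrt{1/3}\ket{11}$ on the two qubits set aside, and then apply $U_\psi$ if the first of them is $0$. A protocol for $U$ with $k$ spare qubits is a protocol for $U_\psi$ with $k+2$ spare qubits and the same number of queries. With $O$ acting on the first qubit,
\[
\rho=\tfrac23\ket0\bra0\otimes\sigma+\tfrac13\ket1\bra1\otimes\ket0\bra0,\qquad
\frac{o_m}{P_m}=\frac{2^m\tr\sigma^m-1}{2^m\tr\sigma^m+1}.
\]
The promise holds for both ensembles. The ratio is at least $3/5$ for the product ensemble, and at most $-3/5$ for the maximally entangled one. Equation~\eqref{eq:spectra} finishes the proof.
\end{proof}

\section{The relay protocols}\label{ap:upper}

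\subsection{Elementary operations}

The control qubit starts in $\ket+$. Let $\tau$ be the unnormalized state for a given measurement record, and let $\Gamma=2\bra0\tau\ket1$ be twice its off-diagonal block in the control qubit. A unitary applied in branch $0$ multiplies $\Gamma$ on the left. A unitary applied in branch $1$ multiplies $\Gamma$ on the right by its adjoint. The same holds for a contraction, implemented by dilating it with an ancilla that is then discarded. A reset acts on $\Gamma$ as it does on a state. If we finally measure $X$ or $-Y$ on the control, the record contributes $\mathrm{Re}\tr\Gamma$ or $\mathrm{Im}\tr\Gamma$ to the mean outcome.

We say that $\Gamma$ \emph{carries} the matrix $G$ if
\[
\Gamma=\sum_{s,a}G_{sa}\,\ket{s,0,0}\bra{0,a,0}_{SAB},
\]
with all other qubits in $\ket0$. We use three operations.

\emph{One-sided measurement.} Let $\Pi_1,\dots,\Pi_L$ be mutually orthogonal projectors on $A$, each of rank $\dim S$. Let $W_y$ be a partial isometry that moves block $y$ of $A$ into a blank $S$, leaving $A$ blank. The Kraus operators
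\[
\ket0\bra0\otimes W_y+\ket1\bra1\otimes L^{-1/2}\id
\]
form an instrument after we add one outcome supported on branch $0$. On that outcome $\Gamma$ vanishes, and the run outputs $0$. Suppose that $\Gamma$ equals $G$ on $A$, with the other registers blank. Then after outcome $y$ it carries $L^{-1/2}\Pi_yG$, where $S$ is identified with block $y$.

\emph{Relay.} Suppose that $\Gamma$ carries $G$. Prepare $\psi$ in branch $0$ and reset $A$. The result is
\begin{equation}\label{eq:half}
\Gamma=\sum_{s,a,b}G_{sa}\psi_{ab}\,\ket{s,0,b}\bra{0,0,0}.
\end{equation}
Now prepare $\psi$ in branch $1$ and reset $B$. Since $\sum_b\psi_{ab}\bar\psi_{a'b}=\rho_{aa'}$, the new $\Gamma$ carries $G\rho$. Applying $O^\dag$ to $A$ in branch $1$ similarly changes $G$ to $GO$.

\emph{Preparation with occupied work qubits.} Suppose that $S$ includes $\log_2J$ work qubits. In branch $0$ we then need the map $\ket0_{AB}\ket j\mapsto\ket\psi\ket j$ for all $0\le j<J$. Take a spare flag qubit in $\ket0$. Conjugate the reflection $\id-2\ket{-,0}\bra{-,0}$ by $U$ controlled on the flag, and then by a shift of the work register by $j$. The resulting operation uses two queries. It exchanges
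\[
\ket0_{\mathrm{flag}}\ket0_{AB}\ket j\ \longleftrightarrow\ \ket1_{\mathrm{flag}}\ket\psi\ket j
\]
and fixes every vector orthogonal to these two. Apply it for each $j$, and then flip the flag. This implements the required map with $2J$ queries. To act only in branch $0$, condition the central reflections and the final flip on the control qubit.

\subsection{Proof of Theorem \ref{th:main}(ii)}

Assume $\epsilon\le1$. By cyclicity of the trace, let $O_1$ have the smallest rank, and round $r$ up to a power of two. Put $K'=\min\{2^{k-2},r\}$. Let $J$ be the largest power of two that is at most $\min\{2^w,(r/K')^{1/3}\}$, and let $L=r/(JK')$. The store $S$ consists of $\log_2K'$ spare qubits and $\log_2J$ work qubits. Two further spare qubits serve as control and flag. In each run, choose a Haar-random basis of an $r$-dimensional subspace containing the range of $O_1$, and split it into $L$ equal blocks.

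Prepare $\psi_1$, reset $B$, and apply $O_1$ in branch $0$. After the one-sided measurement, $\Gamma$ carries $L^{-1/2}\Pi_yO_1\rho_1$. Use the relay to multiply this by $O_2\rho_2\cdots\rho_{m-1}O_m$. Then apply the step in Eq.~\eqref{eq:half} with $\psi_m$, and move $S$ back to block $y$ in branch $0$. Now
\[
\Gamma=L^{-1/2}\,\Pi_y\ket\phi\bra0,\qquad
\ket\phi=(O_1\rho_1\cdots\rho_{m-1}O_m\otimes\id_B)\ket{\psi_m},\qquad
\ip{\psi_m}{\phi}=F .
\]
The work qubits are blank again in $\Gamma$.

Let $\pi_y=\|\Pi_y\psi_m\|^2=\sin^2\theta_y$. Let $\mc{A}_y$ be the preparation of $\psi_m$ followed by $(\ell-1)/2$ Grover iterations for $\Pi_y$. It uses $\ell$ queries, and $\Pi_y\mc{A}_y\ket0=\alpha_y\Pi_y\ket{\psi_m}$, where \cite{BHMT}
\[
\alpha_y=\frac{\sin\ell\theta_y}{\sin\theta_y}=\ell-2\sum_{|j|<\ell/2}\sin^2j\theta_y .
\]
Since $|\sin j\theta|\le|j\sin\theta|$, we have $|1-\alpha_y/\ell|\le(\ell^2-1)\pi_y/6$. Apply $\mc{A}_y^\dag$ in branch $0$, measure $X$ or $-Y$ on the control, and multiply the outcome by $\sqrt L/\ell$. The mean output is the real or imaginary part of
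\[
F'=\E\sum_y\frac{\alpha_y}{\ell}\,\bra{\psi_m}\Pi_y\ket\phi .
\]

A uniform unit vector $u\in\mathbb{C}^r$ satisfies $\E\bra u\sigma\ket u^2\le2/r^2$ for every subnormalized state $\sigma$. By Cauchy--Schwarz, $\E\|\Pi_y\xi\|^4\le2/L^2$ whenever $\|\xi\|\le1$. Using $\sum_y\Pi_y\phi=\phi$ and H\"older's inequality, we get
\[
|F'-F|\le\frac{\ell^2-1}{6}\sum_y\E\,\|\Pi_y\psi_m\|^3\|\Pi_y\phi\|\le\frac{\ell^2-1}{3L}.
\]
Take the largest odd $\ell$ with $\ell^2-1\le\epsilon L$. The bias is then at most $\epsilon/3$, and the output has modulus at most $\sqrt L/\ell\le3/\sqrt\epsilon$. So $\mc{O}(\epsilon^{-3})$ runs suffice. Each run makes
\[
\mc{O}(mJ+\ell)=\mc{O}\Big(mJ+\sqrt{r/(JK')}\Big)
\]
queries. For fixed $m$ this is always $\mc{O}((r/K')^{1/2})$. Under the assumption on $w$, we have $J=\Theta((r/K')^{1/3})$, and the cost is $\mc{O}((r/K')^{1/3})$.\qed

\subsection{Proof of Proposition \ref{prop:shadow}}

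Let $d=2^n$, and choose two independent Haar-random bases of $A$. Prepare $\psi$ and reset $B$. Make the one-sided measurement with trivial $S$ and $W_u=\ket0\bra u$, where $u$ runs over the first basis. Apply the relay $t-1$ times. Then make the one-sided measurement in the second basis with the branches exchanged, and call its outcome $v$. Now $\tr\Gamma=\bra u\rho^t\ket v/d$. Measure $X$ on the control, with outcome $s=\pm1$, and output
\[
\widehat{\rho^t}=2d\,s\,\ket u\bra v .
\]
Summing over the $d^2$ pairs of outcomes gives an average over independent uniform unit vectors:
\[
\E\widehat{\rho^t}=d^2\,\E_{u,v}\Big[\big(\bra u\rho^t\ket v+\bra v\rho^t\ket u\big)\ket u\bra v\Big]=\rho^t .
\]
Here the second term vanishes because the phase of $u$ is uniform.

The law of $(u,v)$ is the equal mixture of its laws in the two branches. In each branch, one vector is the outcome of measuring $\rho$ in a random basis, and its mean projector is $(\id+\rho)/(d+1)\le2\id/d$. The other vector is uniform and independent of it. Hence $\E|\bra vO\ket u|^2\le2\tr(O^\dag O)/d^2$, which gives the stated bound.\qed

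\subsection{Proof of Proposition \ref{prop:moment}}

By Theorem~\ref{th:main}(ii) we may assume that $d=2^n$ is large. Take $M=\lceil d^{1/3}\rceil$ independent snapshots $(s_j,u_j,v_j)$ of $\rho^{m-1}$, and define
\[
E_\pm=\frac14\sum_j\ket{u_j\pm s_jv_j}\bra{u_j\pm s_jv_j},\qquad b_\pm=\tr(E_\pm\rho).
\]
The quantity $(2d/M)(b_+-b_-)$ is the sample mean of $\mathrm{Re}\tr(\rho\,\widehat{\rho^{m-1}})$. By Proposition~\ref{prop:shadow}, it has mean $P_m$ and variance at most $8/M$.

Let $G$ be the Gram matrix of the $2M$ vectors $u_j,v_j$. From their law, described above, any two of them have mean squared overlap at most $2/d$. So $\E\tr(G-\id)^2\le8M^2/d=o(1)$, and $\|G\|\le2$ with probability $1-o(1)$. Since
\[
E_++E_-=\frac12\sum_j\big(\ket{u_j}\bra{u_j}+\ket{v_j}\bra{v_j}\big),
\]
we then have $0\le E_\pm\le\id$. The same identity gives $\E(b_++b_-)\le2M/d$. Hence $b_\pm\le20M/d$ with probability at least $0.9$.

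Implement the effect $E_\pm$ coherently on one spare qubit. With $\mc{O}(R)$ queries, amplitude estimation returns a probability $b$ to error $2\pi\sqrt b/R+\pi^2/R^2$, with success probability at least $8/\pi^2$ \cite[Theorem 12]{BHMT}. For $R$ a power of two, the semiclassical Fourier transform \cite{GN} implements it with one reused control qubit. Take $R=\Theta(\epsilon^{-1}\sqrt{d/M})$ and the median of a constant number of repetitions. This gives both $b_\pm$ to error $\epsilon M/(8d)$ with probability at least $0.9$.

For large $d$, the resulting estimate of $P_m$ has error at most $\epsilon$ with probability at least $2/3$. The number of queries is $\mc{O}(mM+R)=\mc{O}(d^{1/3})$.\qed

\end{document}
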